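\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm, parskip, bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ent}{ent}

\title{Existence of reflection-free Langevin diffusions with polylogarithmic relaxation time for log-concave targets on compact polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
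A Langevin diffusion on a compact polyhedron needs no reflections if the ellipsoid of its diffusion matrix lies inside the polyhedron at every point, as it does for the Dikin--Langevin diffusion. We ask how quickly such an inscribed diffusion can relax. For every compact polyhedron with $K$ inequalities in $\R^d$ and every convex $C^2$ potential, we prove that some smooth inscribed diffusion matrix has relaxation time $O((\log K)(\log 2d)^{21})$. Earlier general bounds were at least linear in $d$. On suitable polyhedra with the uniform target, every inscribed diffusion has relaxation time $\Omega(\min\{d,\log K\}/(\log 2d)^2)$, so the optimal worst case is $\min\{d,\log K\}$ up to powers of $\log 2d$. The matrix has to depend on the target: on the cube, any fixed choice has relaxation time $\Omega(d)$ for some convex potential. For nonconvex potentials, an inscribed diffusion matches reflected Langevin dynamics up to a polylogarithmic factor, once the noise level is small enough. The results concern continuous time, and the diffusion matrix is obtained by duality rather than by an efficient algorithm.
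\end{abstract}

\section{Introduction}
Sampling under linear constraints is a basic step in volume computation, Bayesian inference and annealing methods for optimization. The target is the distribution
\begin{equation}\label{eq:target}
    \rho(x)\ \propto\ \mathbbm{1}_U(x)\,e^{-f(x)},\qquad U\ =\ \{x\in\R^d\ :\ s_i(x):=b_i-a_i^\top x\geq 0;\ i=1,\ldots,K\}.
\end{equation}
Throughout, the $a_i$ are nonzero, $U$ is compact with nonempty interior $U^\circ$ (so $K\geq d+1$), and $f$ is $C^2$ near $U$.

The classical way to confine Langevin dynamics to $U$ is reflection. Chok and Petzinna \cite{ChokPetzinna} instead let the noise degenerate near the boundary, by taking the inverse Hessian of the logarithmic barrier as the diffusion matrix $C(x)$. They prove that this Dikin--Langevin diffusion never reaches $\partial U$, and they leave its rate of convergence open. Their proof rests on the inequality
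\begin{equation}\label{eq:inscribed}
    a_i^\top C(x)\,a_i\ \leq\ s_i(x)^2,\qquad i=1,\ldots,K,
\end{equation}
which says that $x+C(x)^{1/2}B\subset U$, where $B$ is the Euclidean unit ball. The same condition is imposed on the metrics used by Dikin walks.

Condition \eqref{eq:inscribed} looks expensive. A typical point of a high-dimensional cube lies within distance about $1/d$ of the boundary and is close to many faces at many different scales. To our knowledge, all earlier bounds on the relaxation time under \eqref{eq:inscribed} that hold for general polyhedra are at least linear in $d$. Reflected dynamics for an isotropic log-concave target, in contrast, relax in time $O(1)$. Is a polynomial slowdown the price of removing reflections?

This paper shows that it is not. We first check that \eqref{eq:inscribed} alone guarantees feasibility. We then prove that, for convex $f$, some smooth $C$ satisfying \eqref{eq:inscribed} has relaxation time at most a universal constant times
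\begin{equation}\label{eq:Lambda}
    \Lambda\ :=\ \min\bigl\{d,\ (\log K)(\log 2d)^{21}\bigr\}.
\end{equation}
The main step is a Poincar\'e inequality for vector-valued maps, which also yields a comparison with reflected dynamics for nonconvex $f$. Finally, two examples show that $\Lambda$ is optimal in the worst case up to powers of $\log 2d$, and that on the cube no $C$ chosen independently of $f$ improves on order $d$ for all convex $f$. The upper bounds are existence theorems in continuous time. They do not describe the log-barrier diffusion itself, and we make no claim about computing or discretizing $C$.

\section{Background}
The letters $c,c',c_1,c_2$ denote positive universal constants, and $c,c'$ may change from line to line. For vector-valued $F$, we write $\Var_\nu F=\int|F-\int F\,d\nu|^2d\nu$ and denote the Jacobian by $DF$.

\subsection{Preconditioned Langevin Dynamics}
A position-dependent positive definite matrix $C(x)$ defines the SDE
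\begin{equation}\label{eq:sde}
    dX_t\ =\ -C(X_t)\nabla f(X_t)\,dt\ +\ \nabla\!\cdot C(X_t)\,dt\ +\ \sqrt{2C(X_t)}\,dW_t .
\end{equation}
Its \emph{relaxation time} $\tau_f(C)$ is the least constant such that
\begin{equation}\label{eq:poincare}
    \Var_\rho u\ \leq\ \tau_f(C)\int\nabla u^\top C\,\nabla u\,d\rho
\end{equation}
for all \emph{test functions} $u$, meaning $C^1$ functions on $U^\circ$ with bounded gradient. For a constant $h>0$, the number $\tau_f(hI)$ is the relaxation time of normally reflected Langevin dynamics with diffusion matrix $hI$.

\subsection{Known Relaxation Bounds}
\textit{Barrier metrics} are analyzed through cross-ratio isoperimetry \cite{LovaszVempala}. If $f$ is convex and the ellipsoid $x+\sqrt{\bar\nu}\,C(x)^{1/2}B$ contains $U\cap(2x-U)$ for every $x$, then $\tau_f(C)=O(\bar\nu)$. The logarithmic barrier has $\bar\nu\leq K$ \cite{KannanNarayanan}, and the Lee--Sidford metric has $\bar\nu\leq d\operatorname{polylog}K$ \cite{LLV}. These constants enter the recent $\widetilde O(d^2)$ mixing bound for weighted Dikin walks \cite{ChenKook} and the $\widetilde O(K)$-iteration uniform sampler of \cite{GSTY}. The method cannot go below $d$, since \eqref{eq:inscribed} forces $\bar\nu\geq d$ at the center of a cube.

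\textit{Euclidean geometry} is governed by the Kannan--Lov\'asz--Simonovits (KLS) theorem \cite{BKL}, which gives $\tau_f(I)=O(1)$ when $\rho$ is log-concave with identity covariance. Constant matrices violate \eqref{eq:inscribed}. The scalar choice $C(x)=\operatorname{dist}(x,\partial U)^2I$ satisfies it, and for isotropic uniform targets the estimate of Kook and Vempala \cite{KookVempala} then gives relaxation time $O(d^2)$. Jiang and Chen \cite{JiangChen} combine Euclidean and cross-ratio isoperimetry to study regularized barriers.

\textit{Optimized diffusion matrices} are studied in \cite{Lelievre,CuiTongZahm}, where the spectral gap is maximized under an integral constraint on $C$. Such a constraint does not enforce \eqref{eq:inscribed}. On graphs, the analogous problem is dual to an embedding problem \cite{SBXD}, and random projections of the dual embedding are used in \cite{OTZ}. We borrow both of these ideas.

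\section{Proposed Method}
\subsection{Inscribed Langevin Dynamics}
We say that a positive semidefinite matrix is \emph{inscribed at $x$} if it satisfies \eqref{eq:inscribed}. An \emph{inscribed preconditioner} is a $C^\infty$ field of positive definite matrices on $U^\circ$ that is inscribed at every point. The inverse log-barrier Hessian is one example, and the feasibility theorem of \cite{ChokPetzinna} holds for the whole class.

\begin{proposition}\label{prop:feasible}
Let $C$ be an inscribed preconditioner and let $X_0\in U^\circ$. Almost surely, the solution of \eqref{eq:sde} stays in $U^\circ$ for all $t\geq0$. It is reversible with respect to $\rho$, and its law $\mu_t$ satisfies
\[
\chi^2(\mu_t\,\|\,\rho)\ \leq\ e^{-2t/\tau_f(C)}\,\chi^2(\mu_0\,\|\,\rho).
\]
\end{proposition}

The proof is a standard Dirichlet-form argument, given in Appendix~\ref{app:construction}.

\begin{remark}[Time scale]
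Although \eqref{eq:inscribed} does not bound the drift, it limits the speed of the stationary process. The forward--backward decomposition of Lyons and Zheng \cite{LyonsZheng} writes $\log s_i(X_t)-\log s_i(X_0)$ as half the difference of two martingales, each with quadratic variation at most $2t$. Hence
\[
\mathbb P\Bigl(\max_i\bigl|\log s_i(X_t)-\log s_i(X_0)\bigr|\geq\lambda\Bigr)\ \leq\ 2Ke^{-\lambda^2/(4t)} .
\]
Thus all inscribed diffusions obey the same bound on the relative change of the slacks.
\end{remark}

\subsection{Target-Adapted Preconditioners}
Our main result shows that this class always contains a fast diffusion.

\begin{theorem}\label{thm:main}
Let $f$ be convex on $U$, and let $\Sigma$ be the covariance matrix of $\rho$. There is an inscribed preconditioner $C$, depending on $U$ and $f$, such that $C(x)\preccurlyeq\Sigma$ for all $x\in U^\circ$ and
\begin{equation*}
    \tau_f(C)\ \leq\ c\,\min\bigl\{d,\ (\log K)(\log 2d)^{21}\bigr\}.
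\end{equation*}
\end{theorem}

In particular, the relaxation time is polylogarithmic in $d$ whenever $K$ is polynomial in $d$. The bound involves neither the shape of $U$ nor a condition number of $f$.

The right-hand side of \eqref{eq:poincare} is linear in $C$, and \eqref{eq:inscribed} is a convex constraint. By the minimax theorem, one field $C$ serves all test functions as soon as each finite family of test functions is served on average by some field. This leads to the following quantities. For $x\in U^\circ$ and $W\in\R^{n\times d}$, set
\begin{equation}\label{eq:norm}
    \cC_x\ =\ \{C:\ 0\preccurlyeq C\preccurlyeq I,\ C\text{ inscribed at }x\},\qquad
    \|W\|_x^2\ =\ \max_{C\in\cC_x}\tr(WCW^\top).
\end{equation}

\begin{theorem}\label{thm:vector}
Let $\nu$ be a probability measure on $U$ with density $e^{-V}$, where $V(x)-|x|^2/2$ is convex. For every $n\geq1$ and every $F:U^\circ\to\R^n$ whose components are test functions,
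\begin{equation}\label{eq:vector}
    \Var_\nu F\ \leq\ c\,\Lambda\int\|DF(x)\|_x^2\,d\nu(x).
\end{equation}
\end{theorem}

Appendices~\ref{app:tools}--\ref{app:vector} prove Theorem~\ref{thm:vector}, and Appendix~\ref{app:construction} derives Theorem~\ref{thm:main} from it. For $n=1$, localization to line segments gives \eqref{eq:vector} with a universal constant. Applying that case to linear combinations of the components of $F$ loses a factor $d$. Two ideas avoid this loss.

The first is geometric. For a log-concave measure on $U$ of dimension well above $\log K$, the covariance ellipsoid fits inside $U$ at a typical point, after it is shrunk by roughly $\sqrt{\log K}$ and a small fraction of its directions is discarded (Lemma~\ref{lem:key}). The discarded directions depend on the point, and $DF$ may be concentrated on exactly those directions.

The second idea deals with them. The part of $DF$ that they carry has low rank, so it is almost undistorted when the values of $F$ are projected at random onto half as many coordinates as the dimension of the measure. After this projection, the measure can be cut into log-concave pieces of half its dimension without losing any variance. The geometric statement applies again on each piece, with a new covariance. The contributions of the $O(\log d)$ rounds add up instead of multiplying.

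\begin{remark}
We have not optimized the exponent $21$. The proof uses the KLS theorem, but Klartag's earlier logarithmic bound \cite{Klartag} would suffice at the cost of further powers of $\log 2d$.
\end{remark}

\section{Applications}
\subsection{Nonconvex Potentials}
For nonconvex $f$, reflected dynamics may themselves be slow, so the natural goal is to match them.

\begin{theorem}\label{thm:nonconvex}
Suppose that $\nabla^2f\succcurlyeq-h^{-1}I$ on $U$ for some $h>0$. There is an inscribed preconditioner $C$, depending on $U$, $f$ and $h$, such that $C(x)\preccurlyeq hI$ for all $x\in U^\circ$ and
\begin{equation*}
    \tau_f(hI)\ \leq\ \tau_f(C)\ \leq\ c\,\Lambda\,\bigl(1+\tau_f(hI)\bigr).
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:construction}. For any $f$, all sufficiently small $h$ satisfy both the hypothesis and $\tau_f(hI)\geq1$. For such $h$, reflections can be removed without increasing the noise in any direction, and the relaxation time grows by a factor of at most $2c\Lambda$. This factor does not depend on the heights of the energy barriers.

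\subsection{Random Polyhedra}
The dependence on $K$ cannot be improved, even for the uniform distribution.

\begin{theorem}\label{thm:lower}
For all $d\geq1$ and $K\geq d+1$, there is a compact polyhedron in $\R^d$, given by at most $K$ inequalities, on which every inscribed preconditioner satisfies, for $f=0$,
\begin{equation*}
    \tau_0(C)\ \geq\ c\,\frac{\min\{d,\log K\}}{(\log 2d)^2}.
\end{equation*}
\end{theorem}

The main example, analyzed in Appendix~\ref{app:lower}, has independent Gaussian normals. At a typical point, its nearly active constraints point in all directions, so every inscribed ellipsoid is small.

\subsection{Box Constraint}
A barrier is determined by the constraints alone. No preconditioner of that kind can satisfy the bound of Theorem~\ref{thm:main} for all convex potentials, even when $K=2d$.

\begin{theorem}\label{thm:box}
Let $U=[-1,1]^d$. Every inscribed preconditioner $C$ satisfies $\sup_f\tau_f(C)\geq d/432$, where the supremum is over smooth convex $f$.
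\end{theorem}

The proof is also in Appendix~\ref{app:lower}. Thus the Lee--Sidford bound is optimal on the cube, up to logarithms, among target-independent preconditioners. Adapting to the target lowers it to $O((\log 2d)^{22})$.

\section{Conclusion}
For convex potentials on compact polyhedra, the best inscribed Langevin diffusion has worst-case relaxation time $\min\{d,\log K\}$, up to powers of $\log 2d$. For nonconvex potentials and small enough noise, the same factor bounds the loss relative to reflected dynamics. When $K$ is polynomial in $d$, the factor $d$ in the bounds for barrier metrics is therefore not forced by feasibility. It is the price of using one geometry for all targets.

The main remaining question is algorithmic. The preconditioner comes from an infinite-dimensional convex problem, and the proof gives no useful bound on its derivatives. It would be valuable to find a version that can be computed from the slacks and a few statistics of $\rho$, and that is regular enough for a Metropolis-adjusted discretization.

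\appendix
\section{Localization Tools}\label{app:tools}
Below, $Z$ is a standard Gaussian vector of the appropriate dimension, $\ent$ denotes differential entropy, and a \emph{gauge} is a finite, nonnegative, convex, positively homogeneous function. We use four known results.
\begin{itemize}
\item[(F1)] A log-concave probability measure $\mu$ with covariance $\preccurlyeq I$ satisfies $\Var_\mu u\leq c_1\int|\nabla u|^2d\mu$ \cite[Theorem 1.1]{BKL}.
\item[(F2)] There is $M=c\sqrt{\log 2d}\geq1$ such that $\E p(Z)\leq M\,\E p(X)$ for every gauge $p$ and every isotropic log-concave $X$ of dimension at most $d$. This is \cite[Theorem 1.5]{BizeulKlartag} combined with (F1).
\item[(F3)] Every convex body $P\subset\R^j$ has a $j$-self-concordant barrier $\phi$ \cite{LeeYue}. In particular, for interior $x$, the ellipsoid $\{x+v:v^\top\nabla^2\phi(x)v\leq1\}$ lies in $P$, and $\nabla\phi(x)^\top(y-x)\leq j$ for all $y\in P$ \cite[Chapter 4]{Nesterov}.
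\item[(F4)] For compact $S\subset\R^j$, one has $\int e^{-\operatorname{dist}(y,S)^2/2}dy\leq(2\pi)^{j/2}\exp\bigl(\E\max_{v\in S}v^\top Z\bigr)$ \cite{Vitale}.
\end{itemize}

The first lemma bounds the variance lost in Gaussian localization \cite{Eldan}. It is equivalent to the $\chi^2$ contraction of the proximal sampler \cite{CCSW}.

\begin{lemma}\label{lem:channel}
Let $X\sim\mu$, where $\Var_\mu u\leq\tau\int|\nabla u|^2d\mu$ for all smooth Lipschitz $u$. Let $Y=X+t^{-1/2}Z$ with $Z$ independent of $X$. Then $\Var F(X)\leq(1+t\tau)\,\E\Var(F(X)\mid Y)$ for all square-integrable $F$.
\end{lemma}
\begin{proof}
For bounded $g$, put $u(x)=\E g(x+t^{-1/2}Z)$. Then $\nabla u(x)=\sqrt t\,\E[Zg(x+t^{-1/2}Z)]$, so Bessel's inequality gives $|\nabla u(x)|^2\leq t\Var(g(Y)\mid X=x)$. Hence $\Var u(X)\leq t\tau(\Var g(Y)-\Var u(X))$. On centered functions, the operator $g\mapsto\E[g(Y)\mid X]$ therefore has squared norm at most $t\tau/(1+t\tau)$. The same holds for its adjoint $F\mapsto\E[F(X)\mid Y]$, which is the claim.
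\end{proof}

The \emph{dimension} of a measure is that of the affine hull of its support. Let $\cE\subset B$ be a centered, possibly degenerate, ellipsoid with norm $|\cdot|_\cE$ on its span. Let $\cM(\cE)$ be the set of probability measures $\nu$ with compact support in $U^\circ\cap(x_0+\operatorname{span}\cE)$, for some $x_0$, such that $e^{|x-x_0|_\cE^2/2}\nu(dx)$ is log-concave. This class is preserved by conditioning on convex sets, and by weak limits within a fixed compact support. If $\nu\in\cM(\cE)$ has covariance $\Sigma$, then $\nu\in\cM(\cE\cap\operatorname{range}\Sigma)$, and $\Sigma^{1/2}B\subset\cE$ by the Brascamp--Lieb inequality.

The next lemma is a version of the localization method with several constraints \cite{LovaszSimonovits,FradeliziGuedon}.

\begin{lemma}\label{lem:needle}
Let $\nu\in\cM(\cE)$ and let $F:U^\circ\to\R^n$ be continuous. There is a random measure $\nu'\in\cM(\cE)$ of dimension at most $n$ such that $\E\nu'=\nu$ and $\E\Var_{\nu'}F=\Var_\nu F$.
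\end{lemma}
\begin{proof}
We may assume that $\dim\nu>n$ and $\int F\,d\nu=0$. Work in the affine hull of $\nu$, where it has a density. Consider a convex cell of positive measure on which $F$ integrates to zero. Let $\bar x$ be its barycenter, and let $\theta$ range over the unit sphere spanned by the top $n+1$ eigenvectors of its covariance. The integral of $F$ over the part of the cell where $\theta^\top(x-\bar x)>0$ is continuous and odd in $\theta$. By the Borsuk--Ulam theorem it vanishes for some $\theta$, and we cut the cell along that hyperplane.

Cut every cell repeatedly in this way. Let $X\sim\nu$, and let $\nu_l$ be the law of $X$ given its cell after $l$ rounds. Write $\bar x_l$ for its barycenter, and $\lambda_l$ for the $(n+1)$st largest eigenvalue of its covariance. A centered real variable $\xi$ satisfies $\Var\E[\xi\mid\operatorname{sign}\xi]\geq(\E|\xi|)^2$. Taking $\xi=\theta^\top(X-\bar x_l)$ within each cell gives
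\[
\E|\bar x_{l+1}-\bar x_l|^2\ \geq\ \E\lambda_l^2/\operatorname{diam}(U)^2 .
\]
Since $(\bar x_l)$ is a bounded martingale, $\lambda_l\to0$ almost surely. By martingale convergence, $\nu_l$ converges weakly to the law $\nu'$ of $X$ given all its cells. This law belongs to $\cM(\cE)$, its covariance has rank at most $n$, and $\int F\,d\nu'=0$.
\end{proof}

For $x\in U^\circ$ and $W\in\R^{n\times d}$, define the seminorm
\begin{equation*}
    \ell_{x,\cE}(W)\ =\ \Bigl(\E\max\bigl\{(Z^\top Wv)^2\ :\ v\in\cE,\ x\pm v\in U\bigr\}\Bigr)^{1/2}.
\end{equation*}
It increases with $\cE$. Each $v$ in the maximum satisfies $vv^\top\in\cC_x$, so $|Wv|\leq\|W\|_x$. Moreover, only the projection of $Z$ onto $W(\operatorname{span}\cE)$ matters. It follows that
\begin{equation}\label{eq:ell}
    \ell_{x,\cE}(W)\ \leq\ \sqrt{\min\{n,\dim\cE\}}\ \|W\|_x,
    \qquad
    \ell_{x,\cE}(W)\ \leq\ \|WQ\|_{\mathrm{HS}}\quad\text{if }\cE\subset QB .
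\end{equation}

The last tool is a Poincar\'e form of the mixed isoperimetric inequality of \cite{JiangChen}.

\begin{lemma}\label{lem:scalar}
If $\nu\in\cM(\cE)$ and $F\in C^1(U^\circ;\R^n)$, then $\Var_\nu F\leq48\int\ell_{x,\cE}(DF)^2d\nu$.
\end{lemma}
\begin{proof}
Since $\Var_\nu F=\E\Var_\nu(Z^\top F)$, we may take $n=1$. By Lemma~\ref{lem:needle}, we may then assume that $\nu$ has a log-concave density $p$ on a segment, parametrized by arclength $t\in[\alpha,\beta]$. Let $m$ be its median and $\sigma$ its standard deviation, and put $w(t)=\min\{\sigma,t-\alpha,\beta-t\}$. The vector of length $w(t)$ along the segment is admissible in the definition of $\ell_{x,\cE}$.

Let $S(t)=\int_t^\beta p$. The function $p\circ S^{-1}$ is concave and nonnegative on $(0,1)$. For $t\geq m$, this gives $p(t)\geq S(t)\sup p$, and $p(t')\leq2p(t)$ for all $t'\geq t$. Also $1/\sup p\leq\min\{\sqrt{12}\,\sigma,2(m-\alpha)\}$. Together these imply $S/p\leq\sqrt{12}\,w$ on $[m,\beta)$. Integration by parts gives $\int_m^\beta(F-F(m))^2p=2\int_m^\beta(F-F(m))F'S$, and so, by Cauchy--Schwarz,
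\[
\int_m^\beta(F-F(m))^2p\ \leq\ 4\int_m^\beta (F')^2(S/p)^2p\ \leq\ 48\int_m^\beta (wF')^2p .
\]
The interval $[\alpha,m]$ is symmetric.
\end{proof}

\section{Inscribed Ellipsoids at a Typical Point}\label{app:key}
We first treat measures that are close to Gaussian. Let $1\leq k\leq d$, and let $P=\{x\in\R^k:s_i(x)=b_i-a_i^\top x\geq0,\ i\leq K\}$ be any bounded polyhedron, where some $a_i$ may now vanish. Let $H$ be an affine subspace with direction space $E$. For $x\in P\cap H$ and $r>0$, let $n_r(x,H)$ be the least codimension in $E$ of a subspace $E'$ with $x+r(B\cap E')\subset P$. Its sublevel sets in $x$ are closed. For a measure $\lambda$ with a density on $H$, let $\KL(\lambda)$ be its relative entropy with respect to the probability density proportional to $e^{-|x|^2/2}$ on $H$.

\begin{lemma}\label{lem:erosion}
Let $\lambda$ have a log-concave density on $H$ and a compact support on which every $s_i$ is positive. For all $r>0$,
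\[
\int n_r(x,H)\,d\lambda(x)\ \leq\ 4\KL(\lambda)\ +\ 20\,rk\sqrt{M\log K}\ +\ 12\log K .
\]
\end{lemma}
\begin{proof}
We condition on one affine function at a time, until the support lies deep inside $P$.

\textbf{Part 1}: We define the depth. For $m\in(0,\infty)^K$, put
\[
p_m(z)\ =\ \max_i\frac{(a_i^\top z)_+}{m_i},\qquad w_E(m)\ =\ \frac1{\E\,p_m(Z_E)},
\]
where $Z_E$ is standard Gaussian on $E$. Indices with $a_i\perp E$ play no role, and we allow $m_i=0$ for them. The quantity $w_E(m)$ increases with $m$. By Jensen's inequality, it also increases when $E$ shrinks. For $0\leq q\leq1$, we have $p_{m+m'}\leq q^2p_m+(1-q)^2p_{m'}$. Optimizing over $q$ gives
\begin{equation}\label{eq:superadditive}
    w_E(m+m')\ \geq\ w_E(m)+w_E(m').
\end{equation}
From now on, let $m_i$ be the minimum of $s_i$ on $\operatorname{supp}\lambda$, and put $\dep\lambda=w_E(m)$.

Fix $T>0$, and set $\delta=1/(4kM)$ and $\psi(t)=2\lceil t_+/\delta\rceil$. With $X\sim\lambda$, we prove by induction on $j=\dim H$ that
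\begin{equation}\label{eq:erosion}
    \E\,n_r(X,H)\ \leq\ 4\KL(\lambda)+(1+4\log K)\,\psi(T-\dep\lambda)+2r^2k/T .
\end{equation}
The case $j=0$ is trivial. For $j\geq1$, we distinguish three cases.

\textbf{Part 2}: Suppose that $\dep\lambda\geq T$. Identify $H$ with $\R^j$, taking its point nearest to $0$ as the origin. Let $\phi$ be the barrier (F3) for $P\cap H$. If $x\in\operatorname{supp}\lambda$ and $z\in E\setminus\{0\}$, then $x+z/p_m(z)\in P$, so $\nabla\phi(x)^\top z\leq k\,p_m(z)$. The set $S=r^2\nabla\phi(\operatorname{supp}\lambda)$ therefore satisfies $\E\max_{v\in S}v^\top Z\leq r^2k/T$.

The map $x\mapsto x+r^2\nabla\phi(x)$ is injective, and the image $Y$ of $X$ satisfies $\operatorname{dist}(Y,S)\leq|X|$. Gibbs' inequality and (F4) give
\[
\ent(X)+\E\log\det\bigl(I+r^2\nabla^2\phi(X)\bigr)\ =\ \ent(Y)\ \leq\ \tfrac12\E|X|^2+\tfrac j2\log(2\pi)+r^2k/T .
\]
Thus the expected log-determinant is at most $\KL(\lambda)+r^2k/T$. By (F3), $n_r(x,H)$ is at most the number of eigenvalues of $\nabla^2\phi(x)$ that exceed $r^{-2}$. Each of these contributes at least $\log2$ to the log-determinant, and \eqref{eq:erosion} follows.

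\textbf{Part 3}: Suppose that $\Var(e^\top X)\leq1/4$ for some unit vector $e\in E$. Let $\lambda'$ be the law of $X$ given $e^\top X$. It is log-concave on a hyperplane $H'$ of $H$, and
\begin{equation}\label{eq:section}
    n_r(x,H)\ \leq\ 1+n_r(x,H')\qquad\text{for }x\in P\cap H'.
\end{equation}
Also $\dep\lambda'\geq\dep\lambda$. The relative entropy of $e^\top X$ with respect to $\mathcal N(0,1)$ is at least $\frac12(\log4-\frac34)>\frac14$. The chain rule then gives $\E\KL(\lambda')\leq\KL(\lambda)-\frac14$. Hence \eqref{eq:erosion} follows from \eqref{eq:section} and the induction hypothesis.

\textbf{Part 4}: In the remaining case, $\dep\lambda<T$ and the covariance $\Sigma$ of $\lambda$ satisfies $\Sigma\succcurlyeq\frac14I$ on $E$. Let $\bar x=\E X$ and $\sigma_i=s_i(\bar x)-m_i$, which is positive unless $a_i\perp E$. Since $p_\sigma(X-\bar x)\leq1$, Jensen's inequality and (F2) give
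\[
\E\,p_\sigma(Z_E/2)\ \leq\ \E\,p_\sigma(\Sigma^{1/2}Z_E)\ \leq\ M,\qquad\text{so}\qquad w_E(\sigma)\geq\frac1{2M}.
\]
Put $\Delta(x)=\min_i(s_i(x)-m_i)/\sigma_i$, where the minimum is over $a_i\not\perp E$. Then $\Delta\geq0$ on $\operatorname{supp}\lambda$, and $\Delta\geq\eta$ on $(1-\eta)\operatorname{supp}\lambda+\eta\bar x$. Let $e^{-V}$ be the density of $\lambda$, and take $\eta=1/(2k)$. A change of variables, convexity of $V$ and Jensen's inequality yield
\[
\mathbb P(\Delta(X)\geq\eta)\ \geq\ (1-\eta)^j\,\E e^{\eta(V(X)-V(\bar x))}\ \geq\ (1-\eta)^j\ \geq\ \tfrac12 .
\]
Let $\lambda'$ be the law of $X$ given $\Delta(X)$ and the least index attaining the minimum. Conditioning on the index restricts $\lambda$ to a convex set, and it raises the mean relative entropy by at most $\log K$. On that set, $\Delta$ is a nonconstant affine function. Thus $\lambda'$ is log-concave on a hyperplane of $H$, and $\E\KL(\lambda')\leq\KL(\lambda)+\log K$ by the chain rule.

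On $\operatorname{supp}\lambda'$, we have $s_i\geq m_i+\Delta(X)\sigma_i$ for all $i$. By \eqref{eq:superadditive}, $\dep\lambda'\geq\dep\lambda+\Delta(X)/(2M)$. The depth therefore never decreases, and it grows by at least $\delta$ with probability at least $1/2$. Hence $\E\psi(T-\dep\lambda')\leq\psi(T-\dep\lambda)-1$. This decrease pays for the added entropy and for the extra $1$ in \eqref{eq:section}, which proves \eqref{eq:erosion}.

Finally, $\psi(T)\leq8kMT+2$ and $1+4\log K\leq6\log K$. Taking $T=r/(5\sqrt{M\log K})$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:key}
Let $0<\varepsilon\leq1/4$. Let $\nu$ be a log-concave probability measure with compact support in $U^\circ$, covariance $\Sigma$ and dimension $k\geq96\,\varepsilon^{-2}\log K$. Put
\[
r\ =\ c_2\,\varepsilon^4M^{-3/2}(\log K)^{-1/2},\qquad c_2=1/46080 .
\]
There is a compact convex set $\Omega\subset U^\circ$ with $\nu(\Omega)\geq1-\varepsilon$ and the following property. For every $x\in\Omega$, there is an orthogonal projection $\Pi$ of $\R^d$ such that $\rank(I-\Pi)\leq\varepsilon k$ and $r^2\Sigma^{1/2}\Pi\Sigma^{1/2}$ is inscribed at $x$.
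\end{lemma}
\begin{proof}
Parametrize the affine hull of $\nu$ by $z\mapsto\bar x+\Sigma^{1/2}z$, where $\bar x$ is the barycenter and $z\in\operatorname{range}\Sigma\cong\R^k$. In these coordinates, $X\sim\nu$ is isotropic with density $e^{-V}$, and $U$ becomes a bounded polyhedron $P$ with normals $a_i'=\Sigma^{1/2}a_i$.

\textbf{Part 1}: We write $\nu$ as a mixture of nearly Gaussian measures. Let $p$ be the gauge of the convex set $\{V\leq V(0)+k\}$. Convexity gives $p\leq1+(V-\inf V)/k$. Since $\E V(X)\leq\inf V+k$ \cite{BobkovMadiman}, we get $\E p(X)\leq2$. By (F2) and Markov's inequality, $\pi_0:=\mathbb P(p(Z)<4M)\geq1/2$.

Let $\widetilde Z$ be independent of $X$, with the law of $Z$ conditioned on $p(Z)<4M$. Put $\theta=\varepsilon^2/48$, $\beta=\theta/(4M)$ and $Y=X+\beta\widetilde Z$. Then $Y/(1+\theta)$ is a convex combination of $X$ and $\widetilde Z/(4M)$. Using Gibbs' inequality and $V(0)\leq\E V(X)=\ent(X)$, we obtain
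\[
\ent(Y)-k\log(1+\theta)\ \leq\ \E V\Bigl(\frac Y{1+\theta}\Bigr)\ \leq\ \frac{\ent(X)+\theta(V(0)+k)}{1+\theta}\ \leq\ \ent(X)+\theta k .
\]
The law of $X$ given $Y$ is log-concave. By Bayes' formula, its mean relative entropy with respect to $\mathcal N(Y,\beta^2I)$ is
\[
\ent(Y)-\ent(X)-\log\pi_0\ \leq\ 2\theta k+\log2 .
\]
Apply Lemma~\ref{lem:erosion} to this conditional law, in the coordinates $(x-Y)/\beta$ and with radius $r'=\varepsilon^2/(120\sqrt{M\log K})$. Since $\beta r'=2r$, averaging over $Y$ gives
\[
\E\,n_{2r}(X,\R^k)\ \leq\ 8\theta k+20\,r'k\sqrt{M\log K}+16\log K\ \leq\ \varepsilon^2k/2 .
\]

\textbf{Part 2}: We make the good set convex. For $x\in P$, let
\[
g(x)\ =\ \min\bigl\{\tr(I-Q)\ :\ 0\preccurlyeq Q\preccurlyeq I,\quad 2r|Qa_i'|\leq s_i(x)\ \text{for all }i\bigr\}.
\]
This function is convex and lower semicontinuous. Taking $Q$ to be a projection shows that $g\leq n_{2r}(\cdot,\R^k)$. By Markov's inequality, $\Omega=\{g\leq\varepsilon k/2\}\cap\operatorname{supp}\nu$ has measure at least $1-\varepsilon$. For $x\in\Omega$, an optimal $Q$ has at most $\varepsilon k$ eigenvalues below $1/2$. The projection $\Pi$ onto its remaining eigenvectors satisfies $r|\Pi a_i'|\leq2r|Qa_i'|\leq s_i(x)$. Extend $\Pi$ by the identity on $\ker\Sigma$.
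\end{proof}

\section{Proof of Theorem~\ref{thm:vector}}\label{app:vector}
\begin{proof}
By conditioning on an increasing sequence of compact convex subsets of $U^\circ$, we may assume that $\nu\in\cM(B)$. Lemma~\ref{lem:scalar} and \eqref{eq:ell} give \eqref{eq:vector} with constant $48d$. It remains to prove the logarithmic bound.

\textbf{Part 1}: We set up an induction on the dimension of the measure. Let
\[
L=\lceil\log_2d\rceil+1,\qquad t=\frac1{32(2+c_1)L},\qquad \varepsilon=t^2,\qquad k_0=96\,\varepsilon^{-2}\log K,
\]
and let $r$ be as in Lemma~\ref{lem:key}. Starting from $A_0=\sqrt{k_0}$ and $\delta_0=0$, define
\[
A_{j+1}=(1+2t)A_j+\frac1{r\sqrt t},\qquad \delta_{j+1}=(1+t)\delta_j+(2+c_1)t .
\]
Since $r^{-2}\leq cL^{16+3/2}\log K$, these recursions give
\begin{equation}\label{eq:constants}
    \delta_L\leq\tfrac1{16},\qquad A_L^2\ \leq\ c\,(k_0+L^3r^{-2})\ \leq\ c'(\log K)(\log 2d)^{21}.
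\end{equation}
For a matrix $Q\in\R^{n\times d}$, define
\[
N^j_{x,\cE}(Q)\ =\ \inf\bigl\{A_j\|W\|_x+\ell_{x,\cE}(R)\ :\ Q=W+R\bigr\}.
\]
This seminorm increases with $\cE$ and is continuous in $x$. We claim that, for all $\cE$, all $\nu\in\cM(\cE)$ of dimension $k\leq2^j$, all $n$ and all $F\in C^1(U^\circ;\R^n)$,
\begin{equation}\label{eq:induction}
    \Var_\nu F\ \leq\ 48\int N^j_{x,\cE}(DF)^2\,d\nu\ +\ \delta_j\int(1+|F|^4)\,d\nu .
\end{equation}
We may always shrink $\cE$ so that its span is the range of the covariance $\Sigma$ of $\nu$. If $k\leq k_0$, then \eqref{eq:ell} gives $\ell_{x,\cE}\leq N^j_{x,\cE}$, and \eqref{eq:induction} follows from Lemma~\ref{lem:scalar}. This covers $j=0$. Now assume \eqref{eq:induction} for $j$, and let $k_0<k\leq2^{j+1}$. In particular, $2^{-j/2}\leq t/2$.

\textbf{Part 2}: We localize. Let $\Omega$ be given by Lemma~\ref{lem:key}, and write $\nu_\Omega=\nu(\,\cdot\mid\Omega)$ and $\mathcal R=\int(1+|F|^4)\,d\nu$. The mean $\bar F=\int F\,d\nu_\Omega$ satisfies $|\bar F|^2\leq2\|F\|_{L^4(\nu)}^2$. Since $\nu(\Omega^c)\leq t^2$, Cauchy--Schwarz gives
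\[
\int_{\Omega^c}|F-\bar F|^2d\nu\ \leq\ (2t+4t^2)\|F\|_{L^4(\nu)}^2\ \leq\ 2t\mathcal R .
\]
Hence $\Var_\nu F\leq\nu(\Omega)\Var_{\nu_\Omega}F+2t\mathcal R$.

Let $X\sim\nu_\Omega$ and $Y=X+t^{-1/2}\Sigma^{1/2}Z$, and let $\nu_Y$ be the law of $X$ given $Y$. Then $\nu_Y\in\cM(\cE')$, where $\cE'$ is the nonrandom ellipsoid defined on $\operatorname{range}\Sigma$ by $|v|_{\cE'}^2=|v|_\cE^2+t\,v^\top\Sigma^{-1}v$. Note that
\begin{equation}\label{eq:Eprime}
    \cE'\ \subset\ \cE\cap t^{-1/2}\Sigma^{1/2}B .
\end{equation}
The covariance of $\nu_\Omega$ is at most $2\Sigma$. In coordinates where $\nu$ is isotropic, (F1) and Lemma~\ref{lem:channel} give $\Var_{\nu_\Omega}F\leq(1+2c_1t)\,\E\Var_{\nu_Y}F$. Since $\nu(\Omega)\,\E\Var_{\nu_Y}F\leq\mathcal R/2$, we conclude that
\begin{equation}\label{eq:localized}
    \Var_\nu F\ \leq\ \nu(\Omega)\,\E\Var_{\nu_Y}F+(2+c_1)\,t\,\mathcal R .
\end{equation}

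\textbf{Part 3}: We halve the dimension. Let $G$ be a $2^j\times n$ matrix of independent $\mathcal N(0,2^{-j})$ entries, independent of $Y$. For every vector $y$,
\[
\E|Gy|^2=|y|^2,\qquad \E|Gy|^4=(1+2^{1-j})|y|^4\leq(1+t)|y|^4 .
\]
For fixed $G$ and $Y$, Lemma~\ref{lem:needle} splits $\nu_Y$ into measures in $\cM(\cE')$ of dimension at most $2^j$, without changing the mean variance of $GF$. Apply \eqref{eq:induction} to $GF$ on each of them. Its right-hand side is linear in the measure, so it also holds for $GF$ and $\nu_Y$. Averaging over $G$ and $Y$ and using \eqref{eq:localized}, we obtain
\begin{equation}\label{eq:halved}
    \Var_\nu F\ \leq\ 48\int_\Omega\E_G\,N^j_{x,\cE'}(G\,DF)^2\,d\nu\ +\ \delta_{j+1}\mathcal R .
\end{equation}

\textbf{Part 4}: We bound the integrand. Fix $x\in\Omega$, its projection $\Pi$, and any decomposition $DF(x)=W+R$. Let $P$ be the orthogonal projection of $\R^n$ onto the range of $W\Sigma^{1/2}(I-\Pi)$. We use the new decomposition
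\[
DF(x)=W'+R',\qquad W'=PW,\qquad R'=R+(I-P)W .
\]
The matrix $W'$ has rank at most $\varepsilon k\leq2t^22^j$, and $\|W'\|_x\leq\|W\|_x$. By the standard bounds for Gaussian matrices, the operator norm of $G$ on the range of $W'$ has mean at most $1+\sqrt2\,t$ and variance at most $2^{-j}$. Therefore
\begin{equation}\label{eq:lowrank}
    \bigl(\E_G\|GW'\|_x^2\bigr)^{1/2}\ \leq\ (1+2t)\|W\|_x .
\end{equation}
For the remainder, the choice of $P$ gives $(I-P)W\Sigma^{1/2}=(I-P)W\Sigma^{1/2}\Pi$. Moreover, $r^2\Sigma^{1/2}\Pi\Sigma^{1/2}\in\cC_x$, because it is inscribed at $x$, $r\leq1$ and $\Sigma\preccurlyeq I$. By \eqref{eq:ell} and \eqref{eq:Eprime},
\begin{equation}\label{eq:remainder}
    \ell_{x,\cE'}(R')\ \leq\ \ell_{x,\cE}(R)+\frac{\|W\Sigma^{1/2}\Pi\|_{\mathrm{HS}}}{\sqrt t}\ \leq\ \ell_{x,\cE}(R)+\frac{\|W\|_x}{r\sqrt t}.
\end{equation}
Given $Z$, the vector $G^\top Z$ has law $\mathcal N(0,2^{-j}|Z|^2I)$. Hence $\E_G\,\ell_{x,\cE'}(GR')^2=\ell_{x,\cE'}(R')^2$. Minkowski's inequality, \eqref{eq:lowrank} and \eqref{eq:remainder} now give
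\[
\bigl(\E_G\,N^j_{x,\cE'}(G\,DF)^2\bigr)^{1/2}\ \leq\ A_{j+1}\|W\|_x+\ell_{x,\cE}(R).
\]
Take the infimum over $W$ and $R$, and substitute in \eqref{eq:halved}. This proves \eqref{eq:induction} for $j+1$.

\textbf{Part 5}: We remove the fourth moment. Return to the original $\nu\in\cM(B)$. Normalize $F$ so that $\int F\,d\nu=0$ and $\Var_\nu F=1$, and put $\mathcal D=\int\|DF\|_x^2\,d\nu$. Let $w=\sqrt{1+|F|^2}$ and $\widetilde F=F/w$. Both are smooth $1$-Lipschitz functions of $F$, so $\|Dw\|_x$ and $\|D\widetilde F\|_x$ are at most $\|DF\|_x$. Also $|\widetilde F|\leq1$. Lemma~\ref{lem:scalar} with $n=1$ and \eqref{eq:induction} with $j=L$ give
\[
\Var_\nu w\leq48\,\mathcal D,\qquad \Var_\nu\widetilde F\leq48A_L^2\,\mathcal D+\tfrac18 .
\]
Write $F=\bar w\widetilde F+(w-\bar w)\widetilde F$, where $\bar w=\int w\,d\nu\leq\sqrt2$. Then
\[
1\ \leq\ 4\Var_\nu\widetilde F+2\Var_\nu w\ \leq\ (192A_L^2+96)\,\mathcal D+\tfrac12 .
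\]
Thus $1\leq576A_L^2\,\mathcal D$, and \eqref{eq:constants} completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:nonconvex} and Proposition~\ref{prop:feasible}}\label{app:construction}
\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
The lower bound follows from $C\preccurlyeq hI$. For the upper bound, rescale space so that $h=1$.

\textbf{Part 1}: Let $X\sim\rho$ and $Y=X+Z/\sqrt2$. Given $Y=y$, the potential of $X$ is $f(x)+|x-y|^2$, whose Hessian is at least $I$. Lemma~\ref{lem:channel} and Theorem~\ref{thm:vector} therefore give
\begin{equation}\label{eq:rhovector}
    \Var_\rho F\ \leq\ \Gamma\int\|DF\|_x^2\,d\rho,\qquad \Gamma=c\Lambda\,(1+2\tau_f(I)).
\end{equation}

\textbf{Part 2}: We find a measurable field. The set $\mathcal K$ of measurable fields with $C(x)\in\cC_x$ almost everywhere is convex and weakly compact in $L^2(\rho)$. For a test function $u$, the functional
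\[
\Psi_u(C)=\Gamma\int\nabla u^\top C\nabla u\,d\rho-\Var_\rho u
\]
is affine and weakly continuous. Given $u_1,\ldots,u_n$ and a probability vector $q$, apply \eqref{eq:rhovector} to $F=(\sqrt{q_l}\,u_l)_{l\leq n}$, and select a maximizer in \eqref{eq:norm} measurably. This yields $C\in\mathcal K$ with $\sum_lq_l\Psi_{u_l}(C)\geq0$. By the minimax theorem, some $C\in\mathcal K$ satisfies $\Psi_{u_l}(C)\geq0$ for all $l\leq n$. By the finite intersection property, some $C_0\in\mathcal K$ satisfies $\Psi_u(C_0)\geq0$ for every test function $u$. Choose a Borel version with $C_0(x)\in\cC_x$ everywhere.

\textbf{Part 3}: We smooth $C_0$. In this part, $O(\eta)$ has constants depending on $U$ and $f$. Let $\zeta=\prod_is_i^2$ on $U$ and $\zeta=0$ elsewhere. On $U$, both $\zeta$ and $|\nabla\zeta|$ are bounded by a constant multiple of each $s_i$. For $|z|\leq\eta$ with $\eta$ small, the map $\Phi_z(x)=x+\zeta(x)z$ is a $C^1$ diffeomorphism of $\R^d$ that fixes the complement of $U^\circ$ pointwise. It therefore maps $U^\circ$ onto itself. Define
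\[
C_z(\Phi_z(x))\ =\ J\,C_0(x)\,J^\top,\qquad J=D\Phi_z(x)=I+z\nabla\zeta(x)^\top .
\]
We have $s_i(\Phi_z(x))=(1+O(\eta))s_i(x)$, $\|J\|=1+O(\eta)$ and $|C_0(x)^{1/2}J^\top a_i|\leq(1+O(\eta))s_i(x)$. Furthermore, the image of $\rho$ under $\Phi_z$ has density $1+O(\eta)$ with respect to $\rho$. Apply the inequality for $C_0$ to $u\circ\Phi_z$. For small $\eta$, we get
\[
\tfrac34C_z(y)\in\cC_y\quad\text{for all }y\in U^\circ,\qquad \Var_\rho u\ \leq\ \tfrac43\Gamma\int\nabla u^\top C_z\nabla u\,d\rho .
\]
Both properties pass to $\overline C=\int C_z\,\chi(z)\,dz$, where $\chi$ is a smooth probability density with compact support in $\{|z|<\eta\}$. The substitution $z=(y-x)/\zeta(x)$ gives
\[
\overline C(y)\ =\ \int_{U^\circ}J\,C_0(x)J^\top\,\chi(z)\,\zeta(x)^{-d}\det J\ dx .
\]
Here $z$ and $J$ are smooth in $(x,y)$. As $y$ ranges over a compact subset of $U^\circ$, the integrand vanishes for $x$ outside another such subset. Hence $\overline C$ is smooth.

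Finally, choose $\kappa>0$ with $3\kappa\zeta(x)I\in\cC_x$ for all $x$, and set $C=\frac12\overline C+\kappa\zeta I$. This field is smooth and positive definite, $C(x)\in\cC_x$ by convexity, and $\tau_f(C)\leq3\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statement is affinely invariant, so we may assume that $\Sigma=I$. Then $\tau_f(I)\leq c_1$ by (F1), and Theorem~\ref{thm:nonconvex} applies with $h=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:feasible}]
The coefficients of \eqref{eq:sde} are locally Lipschitz and $C$ is locally elliptic, so there is a unique strong solution up to the exit time $T_\partial$ from $U^\circ$. The semigroup $P_t$ of the killed process is symmetric in $L^2(\rho)$. Its Dirichlet form is the closure of $\int\nabla u^\top C\nabla u\,d\rho$ on $C_c^\infty(U^\circ)$; see \cite{FOT}.

Let $\phi=-\sum_i\log s_i$. By \eqref{eq:inscribed}, $\nabla\phi^\top C\nabla\phi\leq K^2$. Take a smooth $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The functions $\chi(\phi/n)$ have compact support and energy $O(n^{-2})$, and they converge to $1$ in $L^2(\rho)$. Thus the constant $1$ lies in the domain of the form and has zero energy. It follows that $P_t1=1$ almost everywhere, so $\mathbb P_x(T_\partial=\infty)=1$ for almost every $x$.

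For any $x\in U^\circ$, the killed law at time $t>0$ is absolutely continuous by ellipticity. The Markov property gives $\mathbb P_x(T_\partial=\infty)\geq\mathbb P_x(T_\partial>t)$, which tends to $1$ as $t\to0$. Finally, \eqref{eq:poincare} extends to the domain of the form, and the spectral theorem gives the decay in $\chi^2$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:box}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On a simplex, the function $\log(s_1+\eta)$ has energy at most $1$ for every inscribed $C$. As $\eta\to0$, its variance tends to that of the logarithm of a $\mathrm{Beta}(1,d)$ variable, which is $\sum_{j\leq d}j^{-2}\geq1$. Hence $\tau_0(C)\geq1$. We may therefore assume that $d$ is large and that $\log K\geq2(\log d)^2$.

\textbf{Part 1}: Let $m=\min\{K-2d,\lfloor e^d\rfloor\}$, so that $\log m\geq\frac12\min\{d,\log K\}$. Take independent standard Gaussian vectors $g_1,\ldots,g_m$, and set
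\[
U=\{x\in[-1,1]^d\ :\ g_i^\top x\leq1,\ i\leq m\}.
\]
Let $\Psi$ be the standard Gaussian upper tail, and define $t$ by $m\Psi(t)=1/10$. Then $\log m\leq t^2\leq3d$. Put $\theta=4\log d$, which is at most $t^2/2$. We have
\[
\Psi(t-\theta/t)\ \geq\ e^{\theta-\theta^2/(2t^2)}\Psi(t)\ \geq\ d^2\,\Psi(t).
\]
For a unit vector $e$, let $G$ be the matrix whose rows are those $g_i^\top$ with $g_i^\top e\geq t-\theta/t$, and let $N$ be their number. Call $e$ \emph{good} if $N\geq1$ and $G^\top G\succcurlyeq(N/29)I$.

Each fixed $e$ is good with probability at least $1-e^{-cd^2}$. Indeed, $N\geq d^2/20$ with such probability, by the Chernoff bound. Condition on all the numbers $g_i^\top e$. Then $\xi=Ge$ has entries at least $1$, and the restriction $G'$ of $G$ to $e^\perp$ is a standard Gaussian matrix. With probability at least $1-2e^{-cN}$, we have $\|G'\|\leq2\sqrt N$, and the projection of $G'$ onto $\xi^\perp$ has least singular value at least $\sqrt N/2$. For $v=\alpha e+v'$ with $v'\perp e$, these bounds give
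\[
\sqrt N|v'|\leq2|Gv|,\qquad \sqrt N|\alpha|\leq|Gv|+|G'v'|\leq5|Gv| ,
\]
as required.

\textbf{Part 2}: Every point of $t^{-1}B$ lies in $U$ with probability at least $9/10$, and $\operatorname{vol}(t^{-1}B)\geq d^{-d}$. By Markov's inequality, we can fix the $g_i$ so that $\operatorname{vol}U\geq\frac12\operatorname{vol}(t^{-1}B)$, and so that the points of the cube whose direction is not good have volume at most $10\cdot2^de^{-cd^2}$. For large $d$, these points have $\rho$-measure at most $d^{-3}$.

Let $C$ be inscribed. The box constraints give $\tr C\leq d$ everywhere. If $x\in U^\circ$ has a good direction, the $N$ associated slacks are at most $(1-t|x|)_++\theta/t^2$. Summing \eqref{eq:inscribed} over these constraints gives
\[
\tr C(x)\ \leq\ 29\bigl((1-t|x|)_++\theta/t^2\bigr)^2 .
\]
The volume bound gives $\int(1-t|x|)_+^2\,d\rho\leq4/d^2$, and hence $\int\tr C\,d\rho\leq c'\theta^2/t^4$. It also gives $\sum_j\Var_\rho x_j\geq c/t^2$, because balls minimize the moment of inertia at fixed volume. Summing \eqref{eq:poincare} over the coordinate functions yields $\tau_0(C)\geq c\,t^2/\theta^2$, which is the claim.
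\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Let $y$, $v$ and $t$ be independent and uniform on $(-\frac34,\frac34)^d$, $\{-1,1\}^d$ and $[-\frac14,\frac14]$, respectively. Put $X=y+tv$. Choose a smooth function $g$ such that $0\leq g'\leq1$, the support of $g'$ lies in $(-\frac12,\frac12)$, and $\int g'=\frac12$. Set $u_v(x)=\sum_jv_j\,g(x_j)$.

Given $(X,t)$, the signs $v_j$ with $|X_j|<\frac12$ are independent and uniform. Since $C_{jj}\leq1$,
\[
\E\bigl[\nabla u_v(X)^\top C(X)\nabla u_v(X)\bigr]\ =\ \sum_j\E\bigl[g'(X_j)^2C_{jj}(X)\bigr]\ \leq\ d .
\]
On the other hand, $\frac{\partial}{\partial t}\E[u_v(X)\mid t]=\sum_j\E[g'(X_j)\mid t]=d/3$. By convexity of the variance,
\[
\E\Var\bigl(u_v(X)\mid y,v\bigr)\ \geq\ (d/3)^2\Var t\ =\ d^2/432 .
\]
Hence, for each $\tau<d/432$, there is a pair $(y,v)$ for which the variance of $u_v$ exceeds $\tau$ times its energy, both taken under the uniform law on the segment $y+[-\frac14,\frac14]v\subset U^\circ$. Convolve this law with a narrow Gaussian and restrict it to $U$. The result has the form \eqref{eq:target} with $f$ smooth and convex. Since $C$ is bounded and continuous on $U^\circ$, the strict inequality persists when the Gaussian is narrow enough, and so $\tau_f(C)>\tau$.
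\end{proof}

\end{document}
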